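\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand\Ex{\mathbf E}
\newcommand\pr{\mathbf P}
\newcommand\one{\mathbf 1}
\newcommand\tO{\widetilde O}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cD{\mathcal D}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cR{\mathcal R}
\newcommand\cS{\mathcal S}
\newcommand\veta{\boldsymbol\eta}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\sn[1]{[\![#1]\!]}
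\newcommand\plow{p_{\mathrm{low}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Sv}{Sv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The exact colorability threshold of random hypergraphs\\ with many colors or large edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine the $q$-colorability threshold of the random $k$-uniform hypergraph exactly for all but finitely many pairs $q\geq2$, $k\geq3$, namely whenever $q^{k-1}$ exceeds an absolute constant. As predicted in statistical physics, the threshold is the zero of the survey propagation complexity. For the same pairs, and in an explicit interval of densities below the threshold, we prove that the complexity is the exponential growth rate of the number of clusters of colorings. This improves a theorem of Ayre, Coja-Oghlan and Greenhill [Random Structures and Algorithms, 2019], which locates the threshold to within an additive $\ln2+o(1)$ for fixed $k\geq3$ and $q\to\infty$.
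\end{abstract}

\section{Introduction}

The cavity method of statistical physics predicts exact thresholds for many random constraint satisfaction problems. Some of these predictions have become theorems, most prominently the one for random $k$-SAT~\cite{AV,DSS}. Much less has been proved when the variables take more than two values. There the second moment method, applied to solutions, stops at the condensation transition, beyond which a few atypical instances dominate the expected number of solutions.

In this paper we pass this barrier for hypergraph coloring and reach the threshold itself. Write $[m]=\{1,\ldots,m\}$. A \emph{$q$-coloring} of a hypergraph with vertex set $V$ is a map $V\to[q]$ under which no edge is monochromatic. Let $\cG(n,k,m)$ be a uniformly random $k$-uniform hypergraph on $[n]$ with $m$ edges. The property of being $q$-colorable has a sharp threshold sequence $c_{q,k}(n)$ for the density $m/n$~\cite{HM}. For fixed $k\geq3$ and $q>q_0(k)$, the best previous bounds are
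\begin{equation}\label{eqOld}
(q^{k-1}-1/2)\ln q-\ln2-\frac{1.01\ln q}{q}\leq\liminf_{n\to\infty}c_{q,k}(n)\leq\limsup_{n\to\infty}c_{q,k}(n)\leq(q^{k-1}-1/2)\ln q.
\end{equation}
The lower bound is the main theorem of Ayre, Coja-Oghlan and Greenhill~\cite{ACG}, and the upper bound comes from the first moment~\cite{DFG}.

The predicted threshold~\cite{GDSZ} is defined by the \emph{survey propagation} recursion. Put
\[
Q=q^{k-1},\qquad L=\ln Q,\qquad I=[c_-,c_+]=[Q\ln q-3L,\;Q\ln q].
\]
Given an array $\veta=(\eta_{aj})_{a\in[D],\,j\in[k-1]}$ of numbers in $[0,1]$, let
\begin{gather*}
p_a=\prod_{j=1}^{k-1}\eta_{aj},\qquad \xi_h=\prod_{a=1}^D\Big(1-\frac{hp_a}Q\Big),\\
z(\veta)=\sum_{h=1}^q(-1)^{h-1}\binom qh\xi_h,\qquad
R(\veta)=\frac1{z(\veta)}\sum_{h=1}^q(-1)^{h-1}h\binom qh\xi_h.
\end{gather*}
These formulas describe the following experiment. Each $a\in[D]$ independently blocks at most one color, and blocks any given color with probability $p_a/Q$. Then $z$ is the probability that some color remains unblocked, and $zR$ is the probability that exactly one does.

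For a law $\pi$ on $[0,1]$, let $D\sim\Po(kc)$ and let all $\eta_{aj}$ and $\eta_1,\ldots,\eta_k$ be independent samples from $\pi$. Denote by $\cR_c\pi$ the law of $R(\veta)$, and set
\[
\cB(c,\pi)=\Ex\ln z(\veta)-(k-1)c\,\Ex\ln(1-\eta_1\cdots\eta_k/Q).
\]
Let $\pi_c^0$ be the atom at $1$ and $\pi_c^{t+1}=\cR_c\pi_c^t$. If these laws converge weakly to $\pi_c$, then $\Sigma(c)=\cB(c,\pi_c)$ is called the \emph{complexity}.

\begin{theorem}\label{Thm_main}
There is an absolute constant $Q_0$ such that the following holds for all $q\geq2$ and $k\geq3$ with $q^{k-1}\geq Q_0$. The limit $\pi_c$ exists for all $c\in I$, the function $\Sigma$ has a unique zero $c_*=c_*(q,k)$ in $I$, and for fixed $c>0$,
\[
\lim_{n\to\infty}\pr\big[\cG(n,k,\lceil cn\rceil)\text{ is $q$-colorable}\big]=
\begin{cases}1&\text{if }c<c_*,\\0&\text{if }c>c_*.\end{cases}
\]
\end{theorem}

Thus $c_{q,k}(n)$ converges to $c_*$. For comparison with~\eqref{eqOld}, we will see that
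\begin{equation}\label{eqExpansion}
c_*=(q^{k-1}-1/2)\ln q-\frac{q-1}{2q}+\tO(q^{1-k}),
\end{equation}
where $\tO$ hides a power of $L$. Theorem~\ref{Thm_main} covers every $k\geq3$ when $q$ is large, and every $q\geq2$ when $k$ is large. We do not compute $Q_0$. Some exceptions are expected, since the prediction is found to be unstable for $q=2$ and $k\in\{3,4\}$~\cite{GDSZ}.

We obtain the threshold by showing that $\Sigma$ counts clusters of colorings.

\begin{theorem}\label{Thm_clusters}
Let $q\geq2$, $k\geq3$, $q^{k-1}\geq Q_0$ and $c_-<c<c_*$. Then w.h.p.\ the relation of being at Hamming distance at most $n/(2q)$ is an equivalence relation on the $q$-colorings of $\cG(n,k,\lceil cn\rceil)$. The number $N$ of its classes satisfies $n^{-1}\ln N\to\Sigma(c)$ in probability.
\end{theorem}

The main idea is to run a cavity argument on a measure on clusters, with clusters defined by Hamming distance alone. When a vertex or an edge is added, such a cluster may disappear, but it cannot split or merge with another one. Section~\ref{Sec_outline} gives the plan in detail.

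\paragraph{Notation.}
We always assume that $k\geq3$ and $Q\geq Q_0$, and we put $\gamma=Q^{-3/4}$. We often use the inequalities $q\leq Q^{1/2}$, $k\leq2L$ and $L\leq k\ln q\leq3L/2$. The symbol $\tO(x)$ denotes a quantity of absolute value at most $L^Kx$ for an absolute constant $K$. The constant $Q_0$ is chosen after all these exponents. The symbols $O$, $o$, $\Omega$ and ``w.h.p.'' (with probability $1-o(1)$) refer to $n\to\infty$, with the other parameters fixed. We write $\dist$ for Hamming distance, $H$ for entropy, $d_{TV}$ for total variation distance and $d_W$ for the $L^1$ Wasserstein distance.

\section{Related work}

Krivelevich and Sudakov~\cite{KS} found the chromatic number of random hypergraphs to first order. Dyer, Frieze and Greenhill~\cite{DFG} extended the second moment argument of Achlioptas and Naor~\cite{AN} to hypergraphs, leaving a gap of order $\ln q$. The lower bound in~\eqref{eqOld} builds on the work of Coja-Oghlan and Vilenchik~\cite{CV} on graphs, and it is asymptotic to the condensation point. For $k\geq4$, Shabanov~\cite{Sha} proved a lower bound about $(q-1)/q$ below the first moment bound, which also applies when $k$ rather than $q$ is large. For two colors, the argument of Coja-Oghlan and Panagiotou~\cite{CP} gives the threshold up to an error that vanishes as $k\to\infty$. Zakharov~\cite{Zak} recently proved that the $2$-colorability threshold converges for all $k\geq3$. At positive temperature, Panchenko~\cite{PanPotts} expressed the free energy of the hypergraph Potts antiferromagnet as an infimum over arbitrarily many levels of replica symmetry breaking. None of these results identifies the colorability threshold with $c_*$.

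Survey propagation is due to M\'ezard, Parisi and Zecchina~\cite{MPZ}. Gabri\'e, Dani, Semerjian and Zdeborov\'a~\cite{GDSZ} worked out the predictions for hypergraph coloring. The closest rigorous analogues of Theorem~\ref{Thm_main} concern Boolean problems. Ding, Sly and Sun treated random regular NAE-SAT~\cite{DSSnae} and random $k$-SAT~\cite{DSS} for large $k$, and Achlioptas and Vorobyev~\cite{AV} treated random $k$-SAT for all $k\geq3$. These proofs count fixed points of warning propagation, and the $k$-SAT upper bounds use interpolation. Our proof uses neither technique.

We do use several earlier ideas. Clusters were obtained from a first moment bound on pairs of solutions in~\cite{ART,MMZ}, and~\cite{ACG} uses such clusters for hypergraph coloring. Treating the overlap matrix row by row goes back to~\cite{AN}. The weights that we put on clusters are those of the zero-temperature cavity method~\cite{MP}. We compute a free energy through its increments as in Aizenman, Sims and Starr~\cite{ASS}, and we prove decorrelation by induction on the number of vertices in the manner of Talagrand~\cite{Tal}. The pinning argument in Section~\ref{Sec_surveys} comes from~\cite{CKPZ,Mon,RT}. Finally, Section~\ref{Sec_repair} adapts a deletion argument for $k$-SAT. That argument is due to OpenAI and builds on work of Carenini; we refer to Panchenko's account~\cite[Sections~5--6]{PanSAT}. We prove all the versions that we need.

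\section{Outline}\label{Sec_outline}

Let $\cH(n,c)$ be the hypergraph on $[n]$ with $\Po(cn)$ independent edges, each a uniformly random $k$-set. We work with this model and return to $\cG(n,k,m)$ at the end of this section.

\paragraph{The fixed point.}
The analytic part of Theorem~\ref{Thm_main} is proved in Section~\ref{Sec_fixed}.

\begin{proposition}\label{Prop_fixed}
For $c\in I$, each $\pi_c^t$ has mean at least $1-2/Q$, and there is a law $\pi_c$ with $d_W(\pi^t_c,\pi_c)\leq2^{-t}$. The function $\Sigma$ is continuous and strictly decreasing on $I$. It has a zero $c_*$ in the interior of $I$, and~\eqref{eqExpansion} holds.
\end{proposition}

\paragraph{Clusters.}
Let $G$ be a hypergraph on a set $V$ of $n-O(1)$ vertices. The \emph{energy} $E(\sigma)$ of a map $\sigma:V\to[q]$ is its number of monochromatic edges. Call $\sigma$ a \emph{near-coloring} if $E(\sigma)\leq n/Q^2$. Here and below, $n$ is kept unchanged when a bounded number of vertices is deleted. Write
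\[
\alpha_i(\sigma)=|\sigma^{-1}(i)|/|V|,\qquad a_{ij}(\sigma,\tau)=|\sigma^{-1}(i)\cap\tau^{-1}(j)|/|V|.
\]
For a large absolute constant $K_0$, put $\Lambda=1+L^{K_0}(Q^{-1/4}+qQ^{-1/2})$. Considering $k=3$ and $k\geq4$ separately, we see that $\Lambda^k=\tO(1)$. Consider the following properties.
\begin{description}
\item[G1] Every near-coloring $\sigma$ satisfies $|q\alpha_i(\sigma)-1|\leq L^{K_0}Q^{-1/4}$ for all $i$.
\item[G2] For any near-colorings $\sigma,\tau$, either $\dist(\nu\circ\sigma,\tau)\leq\gamma n/2$ for some permutation $\nu$ of $[q]$, or else $\dist(\sigma,\tau)\geq0.4n$ and $a_{ij}(\sigma,\tau)\leq\Lambda q^{-2}$ for all $i,j$.
\end{description}
If they hold, then the distance between two near-colorings is at most $\gamma n/2$ or at least $0.8n/q$. Hence being within distance $n/(2q)$ is an equivalence relation on the near-colorings. Its classes are the \emph{clusters}. The energy $E(C)$ of a cluster is the least energy of its members, and the members attaining it are its \emph{ground states}. A vertex $u$ is \emph{frozen} in $C$ if all ground states give it the same color. We denote this color by $\phi_u(C)$, and we put $\phi_u(C)=*$ if $u$ is not frozen.

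\begin{definition}
The hypergraph $G$ is \emph{good} if it satisfies \textbf{G1}, \textbf{G2} and
\begin{description}
\item[G3] in every cluster, at most $\gamma|V|$ vertices are not frozen.
\end{description}
\end{definition}

The next two propositions are proved in Section~\ref{Sec_moments}. The second only provides a starting point.

\begin{proposition}\label{Prop_good}
Let $c\in I$, $n'=n-O(1)$ and $c'=c+O(1/n)$. Then $\cH(n',c')$ is good with probability $1-e^{-\Omega(n)}$.
\end{proposition}

\begin{proposition}\label{Prop_start}
For $c_0=Q\ln q-2L$, the hypergraph $\cH(n,c_0)$ is $q$-colorable with probability $e^{-o(n)}$.
\end{proposition}

\paragraph{Counting clusters.}
Call a set of maps $V\to[q]$ \emph{separated} if its pairwise distances exceed $|V|/(2q)$. Let $N(G)$ be the largest size of a separated set of $q$-colorings. If $G$ is good, this is the number of clusters of energy zero. A single edge might change $\ln N$ a great deal. We therefore fix $y\geq y_0=2Q^2(1+\ln q)$ and work with
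\[
Z_y(G)=\max_{\cS\text{ separated}}\ \sum_{\sigma\in\cS}e^{-yE(\sigma)}\ \geq N(G),\qquad f_{n,y}(c)=\frac1n\Ex\ln Z_y(\cH(n,c)).
\]
The maps of energy above $n/(2Q^2)$ have total weight at most $e^{-n}$. So under \textbf{G1} and \textbf{G2},
\begin{equation}\label{eqZ}
Z_y(G)=\sum_{C}e^{-yE(C)}+O(e^{-n}).
\end{equation}
Adding an edge changes $\ln Z_y$ by at most $y$. Hence $f_{n,y}$ is $y$-Lipschitz. Moreover, Azuma's inequality and the Poisson tail bound give, for each $\eps>0$,
\begin{equation}\label{eqConc}
\pr\big[|n^{-1}\ln Z_y(\cH(n,c))-f_{n,y}(c)|>\eps\big]\leq e^{-\Omega(n)}.
\end{equation}

\begin{lemma}\label{Lem_extinct}
Let $c\in I$ and $c'>c$. Along any sequence of $n$ with $f_{n,y}(c)\leq(c'-c)/(3Q)$, the probability that $\cH(n,c')$ is $q$-colorable is at most $e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
With probability $1-e^{-\Omega(n)}$, the hypergraph $\cH(n,c)$ is good and has $N\leq\exp(0.4(c'-c)n/Q)$. Fix a cluster of energy zero. By \textbf{G1} and \textbf{G3}, at least a $1/(2Q)$ fraction of all $k$-sets are frozen to a single color. So the cluster still contains a coloring after $\Po((c'-c)n)$ further edges with probability at most $\exp(-(c'-c)n/(2Q))$. Now take a union bound.
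\end{proof}

\paragraph{The cavity method.}
Every term in~\eqref{eqZ} is at most one. So if $Z_y$ is large, then two clusters sampled according to these weights are unlikely to be related by a permutation of the colors, and \textbf{G2} bounds their overlap. In Section~\ref{Sec_cavity} we improve this rough bound to asymptotic independence of the values $\phi_u$ at random vertices. This yields the central result of the paper.

\begin{proposition}\label{Prop_cavity}
There are numbers $\eps_y=\eps_y(q,k)$ with $\lim_{y\to\infty}\eps_y=0$ such that for all $y\geq y_0$ and $c\in I$,
\[
\liminf_{n\to\infty}f_{n,y}(c)>0\quad\Longrightarrow\quad\limsup_{n\to\infty}|f_{n,y}(c)-\Sigma(c)|\leq\eps_y.
\]
\end{proposition}

\paragraph{Removing the monochromatic edges.}
For large $y$, the clusters that contribute to $Z_y$ have small energy. In Section~\ref{Sec_repair} we trade this energy for a small decrease of the density.

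\begin{proposition}\label{Prop_repair}
Let $c'<c$ be in $I$. There is $K=K(q,k,c,c')$ such that for all sufficiently small $\delta>0$ and all $M=M(n)\geq1$,
\begin{multline*}
\pr[N(\cH(n,c'))\geq M/n]\\
\geq\pr[\cH(n,c)\text{ is good and has at least $nM$ clusters of energy at most }\delta n]-K\delta^{1/5}-o(1).
\end{multline*}
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{Thm_main} and~\ref{Thm_clusters}]
The function $\underline f_y=\liminf_nf_{n,y}$ is continuous. Proposition~\ref{Prop_start} and Lemma~\ref{Lem_extinct} show that $\underline f_y(c_-)>0$. Fix $c\in(c_-,c_*)$ and take $y$ so large that $\eps_y<\Sigma(c)/2$. By Propositions~\ref{Prop_fixed} and~\ref{Prop_cavity}, $\underline f_y$ takes no value in $(0,\Sigma(c)/2)$ on $[c_-,c]$. It is therefore positive on this interval, and so
\begin{equation}\label{eqLimit}
\lim_{y\to\infty}\limsup_{n\to\infty}|f_{n,y}(c)-\Sigma(c)|=0\qquad\text{for all }c\in(c_-,c_*).
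\end{equation}

If $c'>c_*$, choose $c\in(c_-,c_*)$ with $\Sigma(c)<(c'-c_*)/(4Q)$. By~\eqref{eqLimit} and Lemma~\ref{Lem_extinct}, w.h.p.\ $\cH(n,c')$ is not $q$-colorable.

Now let $c'\in(c_-,c_*)$ and $0<\eps<\Sigma(c')/3$. Since $N\leq Z_y$, equations~\eqref{eqConc} and~\eqref{eqLimit} give $n^{-1}\ln N(\cH(n,c'))\leq\Sigma(c')+\eps$ w.h.p. For the lower bound, choose $c\in(c',c_*)$ with $\Sigma(c)>\Sigma(c')-\eps$. For all large $y$, w.h.p.\ $Z_y(\cH(n,c))\geq\exp(n(\Sigma(c')-2\eps))$. Put $\delta=(1+\ln q)/y$. Clusters of energy above $\delta n$ contribute at most $e^{-n}$ to~\eqref{eqZ}, and every other cluster contributes at most one. Apply Proposition~\ref{Prop_repair} with $M=\exp(n(\Sigma(c')-3\eps))$ and let $y\to\infty$. It follows that $N(\cH(n,c'))\geq M/n$ w.h.p. Thus $n^{-1}\ln N(\cH(n,c'))\to\Sigma(c')>0$ in probability.

Finally, for any $\eps>0$ there is a coupling under which the edge sets satisfy $\cH(n,c-\eps)\subseteq\cG(n,k,\lceil cn\rceil)\subseteq\cH(n,c+\eps)$ w.h.p. Colorability and $N$ are monotone, the gap in the distances between colorings persists when edges are added, and $\Sigma$ is continuous. Both theorems follow.
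\end{proof}

\section{The fixed point}\label{Sec_fixed}

In this section we prove Proposition~\ref{Prop_fixed}. Put $x=x(\veta)=q\xi_1$. In the experiment defining $z$ and $R$, the number of unblocked colors has mean $x$. Its second factorial moment is at most $x^2$, because $\xi_h\leq\xi_1^h$. Hence
\begin{equation}\label{eqzx}
x/(1+x)\leq z\leq x,\qquad 1-R\leq x.
\end{equation}
Suppose that we append a row with product $p$ to $\veta$. Then $z$ is multiplied by $1-Rp/Q$. The probability $z(1-R)$ of at least two unblocked colors decreases by $2p/Q$ times the probability of exactly two. So the new values $z^+,R^+$ satisfy
\begin{equation}\label{eqDeriv}
|\partial_p\ln z^+|\leq2/Q,\qquad|\partial_pR^+|\leq4(1-R)/Q\leq4x/Q.
\end{equation}

\subsection{Contraction}
Call a number $d$ \emph{admissible} if $|d-kQ\ln q|\leq L^3$. In particular, $kc$ is admissible for $c\in I$.

\begin{lemma}\label{Lem_contract}
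Let $D\sim\Po(d)$ with $d$ admissible. Let the pairs $(\eta_{aj},\eta'_{aj})$ be independent copies of a pair $(\eta,\eta')\in[0,1]^2$ with $\Ex\eta,\Ex\eta'\geq1-\gamma$. Then $\Ex x(\veta)\leq2/Q$, $\Ex x(\veta)^2\leq2/Q^2$ and
\[
\Ex\big[(1+Qz(\veta))\,|R(\veta)-R(\veta')|\big]\leq\tO(1/Q)\,\Ex|\eta-\eta'|.
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, let $p_a(t)=(1-t)p_a+tp_a'$ and $x_t=q\prod_a(1-p_a(t)/Q)$. We have $\Ex p_a(t)\geq1-k\gamma$. For i.i.d.\ $U_a\in[0,1]$ we have $\Ex\prod_{a\leq D}(1-U_a)=\exp(-d\,\Ex U_1)$. Therefore $\Ex x_t\leq2/Q$ and $\Ex[x_tx_0]\leq2/Q^2$.

Now differentiate $R$ along this path. Bound the derivative in $p_a$ by~\eqref{eqDeriv}, and bound $z(\veta)$ by $x_0$ with its $a$th factor omitted. Since $D$ is Poisson, summing over $a$ bounds the expectation in question by
\[
\frac{4d}Q\,\Ex|p_1-p_1'|\int_0^1\Ex[x_t(1+Qx_0)]\,dt\leq\frac{16dk}{Q^2}\,\Ex|\eta-\eta'|.\qedhere
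\]
\end{proof}

By~\eqref{eqzx} and Lemma~\ref{Lem_contract}, the map $\cR_c$ sends laws of mean at least $1-\gamma$ to laws of mean at least $1-2/Q$. It also contracts their $d_W$-distances by a factor of at most $1/2$. This proves the first assertion of Proposition~\ref{Prop_fixed}.

\subsection{The complexity}
Let $\pi,\pi'$ have means at least $1-\gamma$. Appending rows one at a time and using~\eqref{eqDeriv}, we get $d_W(\cR_c\pi,\cR_{c'}\pi)\leq8kQ^{-2}|c-c'|$. Hence $d_W(\pi_c,\pi_{c'})\leq16kQ^{-2}|c-c'|$. Also by~\eqref{eqDeriv}, $|\cB(c,\pi)-\cB(c,\pi')|\leq\tO(1)d_W(\pi,\pi')$. Finally,
\[
\partial_c\cB(c,\pi)=k\,\Ex\ln\Big(1-\frac{R(\veta)\eta_1\cdots\eta_{k-1}}Q\Big)-(k-1)\Ex\ln\Big(1-\frac{\eta_1\cdots\eta_k}Q\Big)=-\frac{1+\tO(\gamma)}Q.
\]
So $\Sigma(c')-\Sigma(c)=-(c'-c)(1+\tO(\gamma))/Q$, and $\Sigma$ is continuous and strictly decreasing.

To locate the zero, take $\pi=\pi_c$ and write its mean as $1-\theta$, where $\theta\leq2/Q$. We have $\xi_1^2(1-2D/Q^2)\leq\xi_2\leq\xi_1^2$. The Bonferroni inequalities (for $x\leq1$) and~\eqref{eqzx} (for $x>1$) therefore give
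\[
\ln z=\ln x-\frac{q-1}{2q}\,x+\tO(x^2+xD/Q^2).
\]
Here $\Ex x=1/Q+\tO(Q^{-2})$. The error term has mean $\tO(Q^{-2})$, by Lemma~\ref{Lem_contract} and Cauchy--Schwarz. Further, for $j\leq k$,
\[
\Ex\ln(1-\eta_1\cdots\eta_j/Q)=\ln(1-1/Q)+j\theta/Q+\tO(Q^{-3}).
\]
Since $\Ex\ln x=\ln q+kc\,\Ex\ln(1-p_1/Q)$, the terms linear in $\theta$ cancel in $\cB$. We obtain
\[
\Sigma(c)=\ln q+c\ln(1-1/Q)-\frac{q-1}{2qQ}+\tO(Q^{-2}).
\]
Thus $\Sigma$ changes sign in $I$, at a point satisfying~\eqref{eqExpansion}. This completes the proof of Proposition~\ref{Prop_fixed}.

\section{The first and second moments}\label{Sec_moments}

\subsection{An entropy inequality}
For a probability vector $\rho$ on $[q]$, put
\[
\KL(\rho)=\ln q-H(\rho)=\frac1q\sum_jg_1(q\rho_j),\qquad\Psi(\rho)=\sum_j\rho_j^k-\frac1Q=\frac1{qQ}\sum_jg_k(q\rho_j).
\]
Here $g_1(u)=u\ln u-u+1$ and $g_k(u)=u^k-1-k(u-1)$ are nonnegative. Let $x_0=24^{-1/(k-1)}$. Call $\rho$ \emph{flat} if $\max_j\rho_j\leq x_0$, and \emph{peaked} otherwise.

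\begin{lemma}\label{Lem_row}
If $\rho$ is flat, then $\Psi(\rho)\ln q\leq\KL(\rho)/2$. If $\rho$ is peaked and $t=1-\max_j\rho_j$, then $\KL(\rho)-\Psi(\rho)\ln q\geq t-21/Q$.
\end{lemma}
\begin{proof}
Let $u_0=qx_0=q^{1-(\ln24)/L}\geq q^{0.9}>3/2$, and let $\theta=g_k(u_0)/g_1(u_0)$. The function $g=\theta g_1-g_k$ satisfies $g(1)=g'(1)=g(u_0)=0$, and $g''$ is strictly decreasing. So $g$ is convex up to some point beyond $1$ and concave afterwards. Hence $g\geq0$ on $[0,u_0]$. Since $g_1(u_0)\geq(u_0\ln u_0)/6$ and $g_k(u_0)\leq u_0^k=u_0Q/24$, we have $\theta\leq Q/(2\ln q)$. This proves the first assertion.

Let $\rho$ be peaked and put $x=1-t$. Then $H(\rho)\leq t\ln(eq/t)$, so
\[
\KL(\rho)-\Psi(\rho)\ln q\geq\Big(1-\sum_j\rho_j^k\Big)\ln q-t\ln(eq/t).
\]
If $t\leq1/(kL)$, use $\sum_j\rho_j^k\leq x^k+t^k\leq1-kt+k^2t^2$. The right side is then at least $t(\ln(Qt)-3)\geq t-e^3/Q$. If $t>1/(kL)$, use $\sum_j\rho_j^k\leq x^{k-1}$ and $x-x^{k-1}\geq t(k-2)/24$. The right side is then at least $t(L/48-\ln(ekL))\geq t$.
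\end{proof}

\subsection{Separation: proof of \textbf{G1} and \textbf{G2}}
Here and in the next subsection we prove Proposition~\ref{Prop_good}. We write $n,c$ for $n',c'$, since the difference affects none of the estimates. Put $\hat c=c(1-1/Q)=Q\ln q+\tO(1)$.

Fix maps $\sigma,\tau$ with overlap $a$ and class proportions $\alpha,\alpha'$. The number $X$ of edges that are monochromatic under at least one of them is Poisson with mean $cnw+O(1)$, where $w=\sum_i\alpha_i^k+\sum_j\alpha_j'^k-\sum_{i,j}a_{ij}^k$. Markov's inequality for $Q^{-X}$ gives $\pr[X\leq2n/Q^2]\leq\exp(n(1/Q-\hat cw))$. There are polynomially many overlaps, and each comes from at most $e^{nH(a)}$ pairs. So with probability $1-e^{-\Omega(n)}$, all pairs of near-colorings satisfy
\begin{equation}\label{eqPair}
H(a)-\hat cw\geq-2/Q.
\end{equation}
The same bound with $\sigma=\tau$ shows that the expected number of near-colorings is at most $\exp(\tO(n/Q))$.

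Assume~\eqref{eqPair}. For $\sigma=\tau$ it gives $\KL(\alpha)+\hat c\Psi(\alpha)=\tO(1/Q)$. Hence $g_1(q\alpha_i)=\tO(q/Q)$, which implies \textbf{G1}. Moreover, the numbers $e_i=\hat c\alpha_i^{k-1}-\ln q$ satisfy
\begin{equation}\label{eqei}
e_i=\tO(Q^{-1/4}),\qquad\sum_i\alpha_ie_i=\tO(1/Q).
\end{equation}
For a general pair let $\rho_i=(a_{ij}/\alpha_i)_{j\in[q]}$. Since $H(a)=H(\alpha)+\sum_i\alpha_iH(\rho_i)$, inequality~\eqref{eqPair} becomes
\[
\sum_i\alpha_i\big[\KL(\rho_i)-(\ln q+e_i)\Psi(\rho_i)\big]\leq\tO(1/Q).
\]
Let $P$ be the set of peaked rows, and put $t_i=1-\max_j\rho_{ij}$, $h=|P|$ and $\bar h=\min\{h,q-h\}$. By Lemma~\ref{Lem_row}, the bracket is at least $\KL(\rho_i)/3$ for $i\notin P$. For $i\in P$ it is at least $t_i/2-e_i-22/Q$, because $|\Psi(\rho_i)-1|\leq kt_i+1/Q$. Applying~\eqref{eqei} to the smaller of $P$ and its complement, we get
\begin{equation}\label{eqRows}
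\sum_{i\notin P}\KL(\rho_i)+\sum_{i\in P}t_i\leq\tO(q/Q)+\tO(Q^{-1/4})\bar h.
\end{equation}

Suppose that $0<h<q$. Choose a set $J$ of $h$ columns that contains a largest entry of each peaked row. By \textbf{G1} and~\eqref{eqRows},
\[
\sum_{i\notin P}\alpha_i\rho_i(J)\leq\alpha'(J)-\alpha(P)+\sum_{i\in P}\alpha_it_i\leq\tO(Q^{-1/4})\bar h/q.
\]
On the other hand, $g_1(u)+u\geq1/2$ for all $u\geq0$, so $\KL(\rho_i)+\rho_i(J)\geq h/(2q)$. Summing over $i\notin P$ gives $\bar h/4\leq\tO(Q^{-1/4})\bar h$, a contradiction.

If $h=q$, then~\eqref{eqRows} shows that $\dist(\nu\circ\sigma,\tau)=\tO(n/Q)$ for some map $\nu:[q]\to[q]$. By \textbf{G1}, this map is a permutation. If $h=0$, then $g_1(q\rho_{ij})=\tO(q^2/Q)$, and so $q\rho_{ij}\leq1+\tO(qQ^{-1/2})$. This gives $a_{ij}\leq\Lambda q^{-2}$ and $\sum_ia_{ii}\leq0.55$. Thus \textbf{G2} holds.

\subsection{Frozen vertices: proof of \textbf{G3}}
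Suppose that \textbf{G1} and \textbf{G2} hold and that a cluster $C$ violates \textbf{G3}. Fix a ground state $\sigma$ of $C$. Each ground state differs from $\sigma$ on at most $\gamma n/2$ vertices. Taking them one at a time, we find a family of ground states whose sets of disagreement with $\sigma$ have a union $F$ with $\gamma n/2<|F|\leq\gamma n$. For $v\in F$, choose a member $\tau_v$ of the family with $i_v=\tau_v(v)\neq\sigma(v)$.

Let $X$ count the edges $e$ for which $e\cap F$ is a single vertex $v$ and $\sigma\equiv i_v$ on $e\setminus\{v\}$. For $2\leq j\leq k$, let $Y_j$ count the edges $e$ that are not monochromatic under $\sigma$, have $|e\cap F|=j$, and satisfy $\sigma\equiv\sigma(v)$ on $e\setminus F$ for some $v\in e\cap F$. Giving $v$ the color $\sigma(v)$ in $\tau_v$ repairs all edges at $v$ counted by $X$. Each edge that becomes monochromatic is either monochromatic under $\sigma$ or counted by some $Y_j$. The energy cannot decrease, since $\tau_v$ is a ground state. Summing over $v\in F$, we obtain
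\begin{equation}\label{eqXY}
X-\sum_jjY_j\leq kn/Q^2.
\end{equation}

Now fix a map $\sigma$ with class proportions as in \textbf{G1}, a set $F$ of the above size, and colors $i_v\neq\sigma(v)$. The variables $E(\sigma),X,Y_2,\ldots,Y_k$ count disjoint sets of edges, so they are independent Poisson variables. Their means satisfy
\[
\Ex X\geq|F|(k\ln q-1),\qquad\Ex Y_j\leq2|F|(k\ln q)(kq\gamma)^{j-1}.
\]
As $q\gamma\leq Q^{-1/4}$, Markov's inequality bounds the probability of~\eqref{eqXY} by
\[
L^{kn/Q^2}\exp\Big(-(1-1/L)\Ex X+\sum_jL^j\,\Ex Y_j\Big)\leq(e^5q^{-k})^{|F|}.
\]
For each size $|F|$ there are at most $(2eq/\gamma)^{|F|}$ choices of $F$ and $(i_v)$. The product of these two bounds is $(2e^6/(\gamma Q))^{|F|}\leq e^{-\gamma n/2}$. Summing over the sizes and multiplying by the expected number of near-colorings gives $n\exp(\tO(n/Q)-\gamma n/2)=e^{-\Omega(n)}$. This completes the proof of Proposition~\ref{Prop_good}.

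\subsection{The second moment: proof of Proposition~\ref{Prop_start}}
Take exactly $\lceil c_0n\rceil$ independent edges, and let $X$ count the colorings whose class sizes differ by at most one. Put $F(a)=H(a)+c_0\ln(1-2/Q+\sum_{i,j}a_{ij}^k)$, and let $\bar a$ be the matrix with all entries $q^{-2}$. By Stirling's formula, $(\Ex X)^2=e^{nF(\bar a)+o(n)}$ and $\Ex X^2\leq e^{n\max F+o(n)}$. The maximum is over nonnegative matrices with all row and column sums $1/q$. With $\rho_i=(qa_{ij})_j$, the concavity of the logarithm gives
\[
F(a)-F(\bar a)\leq\frac1q\sum_i\Big[\frac{c_0\Psi(\rho_i)}{Q(1-1/Q)^2}-\KL(\rho_i)\Big]\leq\frac1q\sum_i\Big[\Big(\ln q-\frac L{2Q}\Big)\Psi(\rho_i)-\KL(\rho_i)\Big].
\]
A peaked row has $\Psi\geq x_0^k-1/Q\geq1/200$. So every summand is nonpositive by Lemma~\ref{Lem_row}, and $\pr[X>0]\geq(\Ex X)^2/\Ex X^2\geq e^{-o(n)}$. The proposition follows, because $\cH(n,c_0)$ has at most $\lceil c_0n\rceil$ edges with probability at least $1/3$.

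\section{The cavity computation}\label{Sec_cavity}

In this section we prove Proposition~\ref{Prop_cavity}. Fix $y\geq y_0$ and $c\in I$ with $\liminf_nf_{n,y}(c)>0$. We write $o_y(1)$ for a quantity of absolute value at most $\eps'_y+o(1)$, where $\eps'_y$ does not depend on $c$ and tends to zero as $y\to\infty$.

\subsection{Overview}
Call $G=\cH(n',c')$ \emph{nearby} if $n'=n-O(1)$ and $c'=c+O(1/n)$. Deleting a given vertex from a nearby hypergraph yields a nearby hypergraph. By Proposition~\ref{Prop_good} and~\eqref{eqConc}, with probability $1-e^{-\Omega(n)}$ a nearby $G$ is good and has $Z_y(G)\geq n$. All expectations that involve clusters are restricted to this event.

Let $\mu$ be the probability measure on the clusters of $G$ with $\mu(C)\propto e^{-yE(C)}$. It is invariant under permutations of the colors. We write $\av{\cdot}$ for the average over independent samples $C,C'$ from $\mu$; a prime indicates evaluation at $C'$. Call the pair \emph{generic} if no permutation of the colors maps $C$ to $C'$. Since $\mu(C)\leq2/n$, the pair is generic with probability $1-o(1)$. For a generic pair, \textbf{G2} gives
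\begin{equation}\label{eqGeneric}
a_{ij}(\sigma,\sigma')\leq\Lambda q^{-2}\qquad\text{for all }\sigma\in C,\ \sigma'\in C',\ i,j\in[q].
\end{equation}

We track two quantities. The first measures correlations between the frozen colors. With $\Ex_u$ denoting the average over a uniformly random vertex, let
\[
s_u=\one\{\phi_u=1\}-\one\{\phi_u=2\},\qquad r=\Ex_u[s_us_u'],\qquad\kappa=q^4\,\Ex\av{r^2}=q^4\,\Ex\,\Ex_{u_1,u_2}\av{s_{u_1}s_{u_2}}^2.
\]
The second measures long-range dependence inside a cluster. Let $B_\ell(u)$ be the ball of radius $\ell$ around $u$ in the hypergraph. Call $u$ \emph{$\ell$-bad} in $C$ if there are ground states $\sigma,\tau$ of $C$ such that no ground state of $C$ agrees with $\tau$ at $u$ and with $\sigma$ outside $B_\ell(u)$. Frozen vertices are never bad. Let $\beta_\ell(C)$ be the fraction of $\ell$-bad vertices, and put $\beta_\ell=\Ex\av{\beta_\ell(C)}$. The radius $\ell$ never depends on $n$.

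\paragraph{Adding a vertex.}
Let $G^+$ be nearby, let $v$ be its last vertex, and let $G=G^+-v$ have vertex set $V$. Quantities that refer to $G^+$ carry a plus sign. The edges at $v$ are $\{v\}\cup A_a$ for $a\in[D]$. Up to a coupling error of probability $o(1)$, we may take $D\sim\Po(kc)$ and let the $A_a$ be independent uniform elements of $V^{k-1}$, independent of $G$. W.h.p.\ their entries are at pairwise distance more than $\ell$ in $G$, and $|B_{\ell+1}(v)|=o(n)$. When estimating bounded quantities we assume these events without comment.

Restriction to $V$ induces an injection $C^+\mapsto C$ from the clusters of $G^+$ to those of $G$. Put $w(C)=\exp(-y(E(C^+)-E(C)))$ on its image, and $w(C)=0$ elsewhere. Then
\[
\mu^+(C^+)=\mu(C)w(C)/\zeta,\qquad\text{where }\zeta=\av w.
\]
Say that a map on $V$ \emph{blocks} the color $i$ if it equals $i$ on all of some $A_a$. We have $w(C)=1$ exactly if some ground state $\sigma$ of $C$ leaves some color $i$ unblocked. In that case the ground states of $C^+$ are precisely these pairs $(\sigma,i)$. Otherwise $w(C)\leq e^{-y}$.

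Let $W$ indicate that $\phi(C)$ leaves some color unblocked, and let $Y_i$ indicate that $i$ is the only such color. Call $A_a$ \emph{$i$-doubtful} if it contains an $\ell$-bad vertex and $\phi$ takes only the values $i$ and $*$ on it. Let $\cD$ be the set of clusters for which there are a color $i$ not blocked by $\phi$ and an $i$-doubtful $A_a$. This set is invariant under permutations of the colors.

\begin{claim}\label{Claim_WP}
If $W(C)=0$, then $w(C)\leq e^{-y}$. If $W(C)=1$ and $C\notin\cD$, then $w(C)=1$, $\one\{\phi_v(C^+)=i\}=Y_i$ for all $i$, and $\phi_u(C^+)=\phi_u(C)$ for all $u\notin B_{\ell+1}(v)$.
\end{claim}
\begin{proof}
A color blocked by $\phi$ is blocked by all ground states. So it suffices to prove the following statement.
\begin{quote}
$(*)$ If $\phi$ does not block $i$ and no $A_a$ is $i$-doubtful, then every ground state of $C$ can be changed inside $B_{\ell+1}(v)$ into a ground state that does not block $i$.
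\end{quote}
If the current ground state equals $i$ on $A_a$, then $A_a$ contains a vertex $u$ that is neither frozen nor bad. We can therefore change the color of $u$ by a modification inside $B_\ell(u)$. This affects no other neighbor of $v$. Repeating the step proves $(*)$.
\end{proof}

\paragraph{The normalization.}
Put $\theta=Q^{-1/5}$ and
\[
\omega=Q+4q^{-1}e^{(1+\theta)D/Q},\qquad\plow=\pr[\zeta<1/\omega].
\]
Weights of this form are easy to handle. Let $\Ex_d$ denote expectation over $D\sim\Po(d)$ and the $A_a$. Then $\Ex_d[e^{tD}F]=\exp(d(e^t-1))\Ex_{de^t}F$. Hence, for $F\geq0$ and $j\in\{1,2\}$,
\begin{equation}\label{eqTilt}
\Ex_{kc}[\omega^jF]\leq\tO(Q^j)\sup_{d\text{ admissible}}\Ex_dF.
\end{equation}
Let $\alpha_i$ be the fraction of vertices frozen to $i$ in $C$. By \textbf{G1} and \textbf{G3}, $q\alpha_i=1+\tO(Q^{-1/4})$. Under $\Ex_d$, the numbers of $A_a$ on which $\phi\equiv i$ are independent Poisson variables with means $\lambda_i=d\alpha_i^{k-1}$. For admissible $d$,
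\begin{equation}\label{eqLambda}
e^{-\lambda_i}=\frac{1+\tO(Q^{-1/4})}{qQ}.
\end{equation}

\paragraph{The recursion.}
We prove the next three lemmas in Sections~\ref{Sec_bad}--\ref{Sec_kappa}. They hold for every fixed $\ell\geq0$.

\begin{lemma}\label{Lem_bad}
We have $\Ex[\omega\mu(\cD)]\leq\tO(q)\beta_\ell$ and
$\beta^+_{\ell+1}\leq\tO(q/Q)\beta_\ell+\plow+\tO(Q)e^{-y}+o(1)$.
\end{lemma}

\begin{lemma}\label{Lem_low}
We have $\plow\leq\tO(1/Q)\kappa+\tO(\gamma)\beta_\ell+o(1)$.
\end{lemma}

\begin{lemma}\label{Lem_kappa}
We have $\kappa^+\leq\tO(Q^{-1/2})\kappa+\tO(q)\beta_\ell+\tO(1)\plow+\tO(Q)e^{-y}+o(1)$.
\end{lemma}

\begin{corollary}\label{Cor_small}
Let $\ell=\lceil2y\rceil$. For nearby hypergraphs, each of $\kappa$, $\beta_\ell$, $\plow$ and $\Ex[\omega\mu(\cD)]$ is at most $4Q^2e^{-y}+o(1)$.
\end{corollary}
\begin{proof}
Put $\Theta_j=\kappa+Q^{3/4}\beta_j$, so that $\Theta_j\leq2Q^2$. Since $q\leq Q^{1/2}$, the three lemmas give
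\[
\Theta_{j+1}^+\leq\tO(Q^{-1/4})\Theta_j+\tO(Q^{7/4})e^{-y}+o(1)\leq\Theta_j/2+Q^2e^{-y}+o(1).
\]
Delete $\ell$ vertices and put them back one at a time. This yields $\Theta_\ell\leq4Q^2e^{-y}+o(1)$. All four quantities are at most $\Theta_\ell+o(1)$.
\end{proof}

From this corollary we derive the survey propagation recursion in Section~\ref{Sec_surveys}, and Proposition~\ref{Prop_cavity} in Section~\ref{Sec_increments}.

\subsection{Bad vertices: proof of Lemma~\ref{Lem_bad}}\label{Sec_bad}
Fix $C$ and an admissible $d$. The number of $i$-doubtful $A_a$ is Poisson with mean at most
\[
dk\beta_\ell(C)(\alpha_i+\gamma)^{k-2}=\tO(q)\beta_\ell(C).
\]
A doubtful tuple contains a vertex that is not frozen. So this number is independent of the set of colors blocked by $\phi$. By~\eqref{eqLambda} and a union bound over $i$, the probability that $C\in\cD$ is $\tO(q/Q)\beta_\ell(C)$. The first assertion now follows from~\eqref{eqTilt}.

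Let $\cD_2$ be the set of $C\in\cD$ for which $\phi$ leaves at least two colors unblocked. The second color costs a further factor of at most $2/Q$. Hence $\Ex[\omega\mu(\cD_2)]\leq\tO(q/Q)\beta_\ell$. Suppose that $w(C)=1$ and that $v$ is $(\ell+1)$-bad in $C^+$. Then $v$ takes at least two colors in the ground states of $C^+$, and $(*)$ shows that $C\in\cD_2$. So if $\zeta\geq1/\omega$, then
\[
\mu^+(v\text{ is $(\ell+1)$-bad})\leq\omega\,(\mu(\cD_2)+e^{-y}).
\]
The vertices of $G^+$ are exchangeable, so taking expectations proves the second assertion.

\subsection{The normalization: proof of Lemma~\ref{Lem_low}}
Define a random map $\chi:V\to[q]$ as follows. Sample $C$ from $\mu$, and then a uniformly random ground state $\sigma$ of $C$. Keep the colors of the vertices that are frozen or $\ell$-bad, and give all other vertices independent uniform colors. In this subsection $\av{\cdot}$ includes these choices. The law of $\chi$ is invariant under permutations of the colors.

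If $\chi$ does not block $i$, then every $A_a$ on which $\sigma\equiv i$ contains a vertex that is neither frozen nor bad. As in the proof of $(*)$, it follows that $w(C)=1$. Let $X_S$ indicate that $\chi$ blocks no color in $S$. By symmetry and the Bonferroni inequality,
\begin{equation}\label{eqBonf}
\zeta\geq h\av{X_{\{1\}}}-\binom h2\av{X_{\{1,2\}}}\qquad\text{for every }h\in[q].
\end{equation}
We will bound the variances of the two averages.

\paragraph{The overlap of two samples.}
Here let $\alpha,\alpha'$ and $a$ denote the class proportions and the overlap of independent samples $\chi,\chi'$. By~\eqref{eqGeneric}, \textbf{G1}, \textbf{G3} and the law of large numbers, with probability $1-o(1)$ we have
\begin{equation}\label{eqChi}
q\alpha_i,\ q\alpha_j'=1+\tO(Q^{-1/4}),\qquad q^2a_{ij}\leq\Lambda+3Q^{-1/4}\qquad\text{for all }i,j.
\end{equation}
Put $\hat r=a_{11}-a_{12}-a_{21}+a_{22}$. Let $b$ be the fraction of vertices that are bad in $C$ or $C'$ and have a color in $\{1,2\}$ under both $\sigma$ and $\sigma'$. The recolored vertices contribute $o(1)$ to $\hat r$ w.h.p., and then $|\hat r-r|\leq b+o(1)$. We have $b\leq2\gamma$, and color symmetry gives $\av b\leq8q^{-2}\av{\beta_\ell(C)}$. Hence
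\begin{equation}\label{eqrhat}
q^4\,\Ex\av{\hat r^2}\leq2\kappa+32q^2\gamma\beta_\ell+o(1).
\end{equation}
Let $\Delta_i=\alpha_i-1/q$ and $M_{ij}=a_{ij}-\alpha_i\alpha_j'$. Then
\[
\bar M_{ij}:=\Ex_u\big[(\one\{\chi(u)=i\}-1/q)(\one\{\chi'(u)=j\}-1/q)\big]=M_{ij}+\Delta_i\Delta_j'.
\]
Now $\bar M_{ij}$ is the average over $i',j'$ of $a_{ij}-a_{ij'}-a_{i'j}+a_{i'j'}$, and each of these terms vanishes or is distributed as $\hat r$. So $\av{\bar M_{ij}^2}\leq\av{\hat r^2}$. Writing $\av{\Delta_i^2}$ as an average over pairs of vertices and applying Jensen's inequality, we get $\av{\Delta_i^2}^2\leq\av{\bar M_{ii}^2}$. Therefore
\begin{equation}\label{eqM}
\av{(\Delta_i\Delta_j')^2}\leq\av{\hat r^2},\qquad\av{M_{ij}^2}\leq4\av{\hat r^2}.
\end{equation}

\paragraph{The variance.}
Fix $G$, a value of $D$, and $S$ with $|S|\in\{1,2\}$. Put $p=\sum_{i\in S}\alpha_i^{k-1}$ and $x_S^\pm=\exp(-(1\mp\theta)|S|D/Q)$. By~\eqref{eqChi}, the mean of $\av{X_S}$ over the $A_a$ lies between $x_S^--o(1)$ and $x^+_S+o(1)$. Its variance equals $\av{g(1)-g(0)}$, where
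\[
g(t)=\Big(1-p-p'+\sum_{i,j\in S}(\alpha_i\alpha_j'+tM_{ij})^{k-1}\Big)^D.
\]
Under~\eqref{eqChi} we have $(\alpha_i\alpha_j'+tM_{ij})^l=\tO(q^{-2l})$ for $0\leq l\leq k$ and $t\in[0,1]$. In particular, the base of the power lies between $1/2$ and $\exp(-2(1-\theta)|S|/Q)$. Differentiating twice gives
\[
|g''(t)|\leq\tO(1/Q)(1+D/Q)^2(x_S^+)^2\,q^4\max_{i,j\in S}M_{ij}^2.
\]
Further, $g'(0)=(k-1)D\sum_{i,j\in S}M_{ij}h_i(\alpha)h_j(\alpha')$, where $h_i(\alpha)=\alpha_i^{k-2}(1-p)^{D-1}$. The rows and columns of $M$ sum to zero. So by color symmetry, $M_{ij}$ has mean zero given $\chi$, and also given $\chi'$. Thus in $\av{g'(0)}$ we may subtract from both $h_i$ and $h_j$ their common value $h^0$ at the uniform vector. Under~\eqref{eqChi}, the mean value theorem gives
\[
|h_i(\alpha)-h^0|\leq\tO(q^2/Q)(1+D/Q)\,x_S^+\max_{l\in S}|\Delta_l|.
\]
By~\eqref{eqM} and Cauchy--Schwarz, we conclude that
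\[
\Var\av{X_S}\leq\tO(1/Q)(1+D/Q)^3(x_S^+)^2\,q^4\av{\hat r^2}+o(1).
\]
So by Chebyshev's inequality, the bounds $\av{X_{\{1\}}}\geq x^-_{\{1\}}/2$ and $\av{X_{\{1,2\}}}\leq2x^+_{\{1,2\}}$ fail with probability at most
\[
\tO(1/Q)(1+D/Q)^3e^{4\theta D/Q}q^4\av{\hat r^2}+o(1).
\]
We have $\Ex[(1+D/Q)^3e^{4\theta D/Q}]=\tO(1)$. Averaging over $G$ and $D$ and using~\eqref{eqrhat}, we see that the failure probability is at most $\tO(1/Q)\kappa+\tO(\gamma)\beta_\ell+o(1)$.

Suppose that both bounds hold. If $e^{(1-3\theta)D/Q}\geq4q$, then~\eqref{eqBonf} with $h=q$ gives $\zeta\geq qx^-_{\{1\}}/4$. Otherwise $x^-_{\{1\}}\geq1/(5q)$, and $h=1$ gives $\zeta\geq1/(10q)\geq1/Q$. In both cases $\zeta\geq1/\omega$, which proves the lemma.

\subsection{Color correlations: proof of Lemma~\ref{Lem_kappa}}\label{Sec_kappa}
The color of $v$ reacts strongly to the imbalance $\bar s=\Ex_us_u=\alpha_1-\alpha_2$ of a cluster, so a direct estimate does not contract. However, the reaction has a favorable sign, because an excess of a color makes that color more likely to be blocked. We exploit this by adding a multiple of $\bar s$ to $s_v$. Put
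\[
\lambda_0=k(k-1)\ln q,\qquad U=Y_1-Y_2+\lambda_0\bar sW,
\]
and note that $|\lambda_0\bar s|\leq1/q$.

\begin{claim}\label{Claim_U}
For every admissible $d$ we have $\Ex_d\Ex_u\av{Us_u}^2\leq\tO(Q^{-5/2})\av{r^2}+o(1)$.
\end{claim}
\begin{proof}
Fix $G$. In this proof $\Ex$ refers to auxiliary randomness that is independent of the clusters and is shared by $C$ and $C'$. For a function $F$ of $C$ and of such randomness, define a seminorm by
\[
\sn F^2=\Ex\,\Ex_u\av{Fs_u}^2=\av{r\,\Ex[FF']}.
\]
Put $\varrho=\av{r^2}^{1/2}$. Suppose that $F$ is bounded and that $|\Ex[FF']|\leq B^2$ for generic pairs. Let $u_1$ be a uniformly random vertex independent of $F$. Then $\sn{s_{u_1}F}^2=\av{r^2\,\Ex[FF']}$, and so by Jensen's inequality
\begin{equation}\label{eqRule}
\sn{\bar sF}\leq\sn{s_{u_1}F}\leq B\varrho+o(1).
\end{equation}
Below we omit the $o(1)$ terms. They cause no difficulty in the series~\eqref{eqSeries}, whose terms are dominated by $d^j/j!$. Write $\widetilde F=F-\Ex_dF$, and split
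\begin{equation}\label{eqSplit}
U=\Ex_dU+\lambda_0\bar s\,\widetilde W+(\widetilde Y_1-\widetilde Y_2).
\end{equation}

\emph{The first term.} By~\eqref{eqLambda} and the mean value theorem,
\begin{equation}\label{eqMVT}
e^{-\lambda_1}-e^{-\lambda_2}=-\lambda_0\bar s\,(1+\tO(Q^{-1/4}))/Q.
\end{equation}
Also $\Ex_d[Y_1-Y_2]=(e^{-\lambda_1}-e^{-\lambda_2})\prod_{i\geq3}(1-e^{-\lambda_i})$ and $\Ex_dW=(1+\tO(Q^{-1/4}))/Q$. The leading terms cancel, leaving $\Ex_dU=\bar s\cdot\tO(Q^{-5/4})$. Hence $\sn{\Ex_dU}\leq\tO(Q^{-5/4})\varrho$ by~\eqref{eqRule}.

\emph{The second term.} Now let $X_S$ indicate that $\phi$ blocks no color in $S$, and put $\lambda_S=\sum_{i\in S}\lambda_i$. For a uniformly random $A\in V^{k-1}$, let $\psi_S(A)$ indicate that $\phi\equiv i$ on $A$ for some $i\in S$. Then
\begin{equation}\label{eqCov}
\Cov(X_S,X'_T)=e^{-\lambda_S-\lambda'_T}\big(\exp(d\,\Ex[\psi_S\psi'_T])-1\big).
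\end{equation}
For generic pairs,~\eqref{eqGeneric} gives $\Ex[\psi_S\psi_T']\leq|S||T|b$, where $b=\Lambda^{k-1}/Q^2$. Note that $db=\tO(1/Q)$ and hence $4qdb\leq1$. Since $W=\sum_{S\neq\emptyset}(-1)^{|S|-1}X_S$, we obtain
\[
|\Cov(W,W')|\leq\sum_{h,h'\in[q]}(2/Q)^{h+h'}\,hh'db\,e^{h/4}=\tO(Q^{-3}).
\]
By~\eqref{eqRule}, the second term of~\eqref{eqSplit} has seminorm at most $\tO(Q^{-3/2})\varrho$.

\emph{The third term.} We have $Y_1-Y_2=\sum_{T\subseteq\{3,\ldots,q\}}(-1)^{|T|}(X_{S_1}-X_{S_2})$, where $S_i=T\cup\{i\}$. Fix $T$ and let $h=|T|+1$. Expanding the exponential in~\eqref{eqCov} gives
\begin{equation}\label{eqSeries}
\sn{\widetilde X_{S_1}-\widetilde X_{S_2}}^2=\sum_{j\geq1}\frac{d^j}{j!}\sn{F_j}^2,\qquad
F_j=e^{-\lambda_{S_1}}\prod_{a=1}^j\psi_{S_1}(A_a)-e^{-\lambda_{S_2}}\prod_{a=1}^j\psi_{S_2}(A_a),
\end{equation}
with independent uniform $A_1,\ldots,A_j$. Telescope $F_j$, changing one factor at a time. For the exponential factor use~\eqref{eqMVT}. For a tuple $A=(u_1,\ldots,u_{k-1})$ use
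\[
\psi_{S_1}(A)-\psi_{S_2}(A)=\sum_{l=1}^{k-1}s_{u_l}\prod_{l'<l}\one\{\phi_{u_{l'}}=1\}\prod_{l'>l}\one\{\phi_{u_{l'}}=2\}.
\]
For generic pairs, each product $\Pi$ of $k-2$ indicators in this sum has $\Ex[\Pi\Pi']\leq(\Lambda q^{-2})^{k-2}\leq q^2b$. So $F_j$ is a sum of at most $jk$ terms, and~\eqref{eqRule} applies to each with
\[
B=\tO(q)\Big(\frac2{qQ}\Big)^h(h^2b)^{j/2}.
\]
Use $\sum_{j\geq1}j^2x^j/j!\leq xe^{2x}$ with $x=h^2db\leq h/4$. This gives
\[
\sn{\widetilde X_{S_1}-\widetilde X_{S_2}}\leq\tO(qQ^{-1/2})\,h\Big(\frac3{qQ}\Big)^h\varrho.
\]
There are at most $q^{h-1}$ sets $T$ for each $h$. Hence $\sn{\widetilde Y_1-\widetilde Y_2}\leq\tO(Q^{-3/2})\varrho$. The claim follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem_kappa}]
On the clusters of $G^+$, let $g=s_v+\lambda_0\bar s$. By the exchangeability of the vertices of $G^+$,
\[
q^4\,\Ex\,\Ex_u\av{s_vs_u}_+^2=\kappa^+,\qquad\Ex\,\Ex_u\big[\av{s_vs_u}_+\av{\bar ss_u}_+\big]=\Ex\,\Ex_u\av{\bar ss_u}_+^2\geq0.
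\]
Since $\lambda_0>0$, it follows that
\begin{equation}\label{eqSign}
\kappa^+\leq q^4\,\Ex\,\Ex_u\av{gs_u}_+^2.
\end{equation}
Let $\cA$ be a set of clusters of $G^+$ that is invariant under permutations of the colors. Then $\av{|g|\one_\cA}_+\leq3\mu^+(\cA)/q$. Generic pairs have $|r|\leq4\Lambda q^{-2}$, so
\begin{equation}\label{eqCrude}
q^4\,\Ex_u\av{g\one_\cA s_u}_+^2=q^4\av{r\,gg'\one_\cA\one'_\cA}_+\leq\tO(1)\mu^+(\cA)^2+o(1).
\end{equation}
The same bound holds for $G$, with $U$ in place of $g$.

Put $\eps=\omega(\mu(\cD)+e^{-y})$. The event that $\zeta<1/\omega$ or $\eps>1$ has probability at most $\plow+\Ex\eps$. By~\eqref{eqCrude}, it contributes at most $\tO(1)(\plow+\Ex\eps)+o(1)$ to~\eqref{eqSign}. Outside this event, let $\cA$ consist of the $C^+$ with $C\in\cD$ or $W(C)=0$. Then $\mu^+(\cA)\leq\eps$. By Claim~\ref{Claim_WP}, for $u\notin B_{\ell+1}(v)$,
\[
\av{gs_u}_+=\zeta^{-1}\av{Us_u}-\zeta^{-1}\av{U\one_\cD s_u}+\av{g\one_\cA s_u}_++o(1).
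\]
Apply~\eqref{eqCrude} to the second and third terms, and use $\eps^2\leq\eps$. Altogether,
\[
\kappa^+\leq4q^4\,\Ex\big[\omega^2\,\Ex_u\av{Us_u}^2\big]+\tO(1)(\plow+\Ex\eps)+o(1).
\]
The first term is at most $\tO(Q^{-1/2})\kappa+o(1)$, by~\eqref{eqTilt} and Claim~\ref{Claim_U}. Finally, Lemma~\ref{Lem_bad} and~\eqref{eqTilt} give $\Ex\eps\leq\tO(q)\beta_\ell+\tO(Q)e^{-y}$.
\end{proof}

\subsection{The surveys}\label{Sec_surveys}
From now on $\ell=\lceil2y\rceil$. Let $\Sv(\eta)$ be the law on $[q]\cup\{*\}$ that gives mass $\eta/q$ to each color. Define $\eta_u^0(G)=1$. Let $\eta_u^{t+1}(G)$ be the value of $R$ on the array that has one row $(\eta^t_{u'}(G-u))_{u'\in e\setminus\{u\}}$ for each edge $e\ni u$. For fixed $t$, the number $\eta_u^t$ depends only on $B_t(u)$. The balls around two random vertices converge in law to independent Poisson Galton--Watson hypertrees. So the empirical law of the $\eta_u^t$ converges to $\pi_c^t$ in probability.

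\begin{lemma}\label{Lem_surveys}
Fix $t$ and $J$. Let $G$ be nearby, and let $u_1,\ldots,u_J$ be independent uniformly random vertices. Then
\[
\Ex\,d_{TV}\Big(\mu\big((\phi_{u_j})_{j\leq J}\in\cdot\,\big),\ \bigotimes_{j\leq J}\Sv(\eta^t_{u_j})\Big)\leq J2^{-t}+o_y(1).
\]
\end{lemma}
\begin{proof}
Let $T=\lceil\sqrt y\rceil$. Choose a number uniformly from $\{0,\ldots,T-1\}$, and then that many independent random vertices, which we call \emph{pinned}. Let $\cS$ be the list of values of $\phi$ at the pinned vertices, and put $\hat\eta_u=\mu(\phi_u\neq*\mid\cS)$. We first show that
\begin{equation}\label{eqPin}
\Ex\Big\langle d_{TV}\Big(\mu\big((\phi_{u_j})_{j\leq J}\in\cdot\mid\cS\big),\ \bigotimes_{j\leq J}\Sv(\hat\eta_{u_j})\Big)\Big\rangle=o_y(1).
\end{equation}
Let $H_i$ be the expected conditional entropy of $\phi_u$ given the values of $\phi$ at $i$ random vertices. This sequence is nonincreasing and lies in $[0,\ln(q+1)]$. By the chain rule, the expected relative entropy of the conditional joint law with respect to the product of its marginals is
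\[
\frac1T\sum_{i=0}^{T-1}\sum_{j=0}^{J-1}(H_i-H_{i+j})\leq\frac{J^2\ln(q+1)}T.
\]
Further, $\Ex_u\av{s_u\one\{\cS=\varsigma\}}^2\leq\av{|r|}$ for each value $\varsigma$ of $\cS$. So by Corollary~\ref{Cor_small},
\[
\Ex\,\Ex_u\big\langle|\mu(\phi_u=1\mid\cS)-\mu(\phi_u=2\mid\cS)|\big\rangle\leq(q+1)^T\kappa^{1/4}=o_y(1).
\]
The same holds for any two colors. Together with Pinsker's inequality, this proves~\eqref{eqPin}.

Let $e_t=\Ex\,\Ex_u\av{|\hat\eta_u-\eta_u^t|}$. By~\eqref{eqPin} and convexity, it suffices to show that $e_t\leq2^{-t}+o_y(1)$. Since $e_0\leq1$, this follows by induction once we know that $e_{t+1}^+\leq e_t/2+o_y(1)$. By exchangeability,
\[
e_{t+1}^+=\Ex\sum_\varsigma\big|\big\langle(\one\{\phi_v\neq*\}-\eta_v^{t+1})\one\{\cS=\varsigma\}\big\rangle_+\big|.
\]
W.h.p.\ no pinned vertex lies in $B_{\ell+1}(v)$, and we use the same pinned vertices for $G$. Put $Y=\sum_iY_i$. Claim~\ref{Claim_WP} gives
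\[
e_{t+1}^+\leq\Ex\Big[\omega\sum_\varsigma\big|\av{(Y-\eta_v^{t+1}W)\one\{\cS=\varsigma\}}\big|\Big]+2\Ex[\omega(\mu(\cD)+e^{-y})]+\plow+o(1).
\]
By Corollary~\ref{Cor_small}, all terms but the first are $o_y(1)$.

Let $\hat\veta$ and $\veta^t$ be the arrays of the values $\hat\eta_u$ and $\eta^t_u$ in $G$ at the entries of the $A_a$. Then $\eta_v^{t+1}=R(\veta^t)$. Under the product law in~\eqref{eqPin}, the means of $W$ and $Y$ are $z(\hat\veta)$ and $z(\hat\veta)R(\hat\veta)$. Apply~\eqref{eqPin} for each fixed $D$. Since $\Ex\omega<\infty$, dominated convergence yields
\[
e_{t+1}^+\leq\Ex\big\langle\omega\,z(\hat\veta)\,|R(\hat\veta)-R(\veta^t)|\big\rangle+o_y(1).
\]
Given $G$, the pinned vertices and $\cS$, the pairs of corresponding entries of the two arrays are i.i.d. We have $\Ex_u\hat\eta_u\geq1-\gamma$ by \textbf{G3}, and $\Ex_u\eta_u^t\geq1-\gamma$ w.h.p.\ by Proposition~\ref{Prop_fixed}. So~\eqref{eqTilt} and Lemma~\ref{Lem_contract} give $e_{t+1}^+\leq\tO(1/Q)e_t+o_y(1)$, as required.
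\end{proof}

\subsection{The increments: proof of Proposition~\ref{Prop_cavity}}\label{Sec_increments}
Here the entries of $\veta$ and $\eta_1,\ldots,\eta_k$ are independent samples from $\pi_c$, and $\veta$ has $D\sim\Po(kc)$ rows.

\begin{claim}\label{Claim_vertex}
We have $\Ex[\ln Z_y(G^+)-\ln Z_y(G)]=\Ex\ln z(\veta)+o_y(1)$.
\end{claim}
\begin{proof}
A hypergraph with at most $n$ vertices and $m$ edges has $|\ln Z_y|\leq n\ln q+ym$. So we may ignore events of probability $e^{-\Omega(n)}$. We may thus assume that $G$ and $G^+$ are good, that both have $Z_y\geq n$, and that $D\leq n/(2Q^2)$. By~\eqref{eqZ}, the increment is then $\ln\zeta+o(1)$. Every cluster of energy at most $n/(2Q^2)$ has $w\geq e^{-yD}$. Hence $e^{-yD}/2\leq\zeta\leq1$, and we may also ignore events of probability $o(1)$. By Cauchy--Schwarz and Corollary~\ref{Cor_small}, the event $\zeta<1/\omega$ contributes at most $(\plow\,\Ex[(1+yD)^2])^{1/2}=o_y(1)$ to $\Ex|\ln\zeta|$. Since $e^{-2D/Q}\leq z(\veta)\leq1$, its contribution to $\Ex|\ln z(\veta)|$ is $o_y(1)$ under any coupling.

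By Claim~\ref{Claim_WP}, $|\zeta-\av W|\leq\mu(\cD)+e^{-y}$. Apply Lemma~\ref{Lem_surveys} for each fixed $D$, with $t$ arbitrarily large, and recall that $d_W(\pi_c^t,\pi_c)\leq2^{-t}$. We obtain a coupling, with the same $D$, such that $\Ex|\zeta-z(\veta)|=o_y(1)$. If $\zeta\geq1/\omega$, then $|\ln\zeta-\ln z(\veta)|\leq(\omega+e^{2D/Q})|\zeta-z(\veta)|$. Another application of Cauchy--Schwarz completes the proof.
\end{proof}

\begin{claim}\label{Claim_edge}
If $G$ is nearby and $e$ is a uniformly random $k$-set, then
\[
\Ex[\ln Z_y(G+e)-\ln Z_y(G)]=\Ex\ln(1-\eta_1\cdots\eta_k/Q)+o_y(1).
\]
\end{claim}
\begin{proof}
The ratio $\zeta_e=Z_y(G+e)/Z_y(G)$ lies in $[e^{-y},1]$. The hypergraph $G+e$ inherits \textbf{G1} and \textbf{G2}, and w.h.p.\ the vertices of $e$ are at pairwise distance more than $\ell$ in $G$. Let $P_e$ be the $\mu$-probability that all vertices of $e$ are frozen to the same color. The energy of such a cluster increases when $e$ is added. In any other cluster in which no vertex of $e$ is $\ell$-bad, at most one local modification produces a ground state under which $e$ is not monochromatic. Hence, by~\eqref{eqZ},
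\[
|\zeta_e-(1-P_e)|\leq e^{-y}+\sum_{u\in e}\mu(u\text{ is $\ell$-bad})+o(1).
\]
If $P_e\geq2/3$, then color symmetry gives $\av{s_{u_1}s_{u_2}}\geq2/(3q)$ for any two vertices $u_1,u_2$ of $e$. So Markov's inequality and Corollary~\ref{Cor_small} show that $\pr[\zeta_e<1/6]\leq Q^3e^{-y}+o(1)$. This event contributes $o_y(1)$ to $\Ex\ln\zeta_e$. The logarithm is Lipschitz on $[1/6,1]$, so the claim follows from Lemma~\ref{Lem_surveys} with $J=k$ and $t$ arbitrarily large.
\end{proof}

Now take $G^+=\cH(n,c)$. Then $G$ has $\Po(c(n-k))$ edges, and we obtain $\cH(n-1,c)$ from $G$ by adding random edges at unit rate for a time $(k-1)c$. All intermediate hypergraphs are nearby. So Claims~\ref{Claim_vertex} and~\ref{Claim_edge} give
\[
nf_{n,y}(c)-(n-1)f_{n-1,y}(c)=\cB(c,\pi_c)+o_y(1)=\Sigma(c)+o_y(1).
\]
Summing over $n$ proves Proposition~\ref{Prop_cavity}.

\section{Removing the monochromatic edges}\label{Sec_repair}

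In this section we prove Proposition~\ref{Prop_repair}. The letter $K$ denotes constants that depend only on $q,k,c,c'$.

\subsection{Overview}
We reduce the proposition to an estimate for the deletion of one vertex. This reduction is the $k$-SAT argument described in~\cite[Section~5]{PanSAT}, to which we add random marks in order to count clusters. The $k$-SAT proof of the one-vertex estimate splits the clauses at a variable by their signs. Colorings offer no such splitting, and we use a greedy procedure instead.

Let uniformly random $k$-sets arrive at unit rate, and let $\cH_t$ be the hypergraph at time $t$. Put $t_0=c'n$ and $t_1=cn$. If $\cH_{t_0}$ is good, \emph{mark} each of its clusters independently with probability $1/M$; otherwise mark nothing. Let $\sigma$ be a map and $S$ a set of vertices. A set \emph{harms} $(\sigma,S)$ if it is disjoint from $S$ and monochromatic under $\sigma$. The \emph{lifetime} of $(\sigma,S)$ is the arrival time of the first edge that harms it, truncated to the interval $[t_0,t_1]$.

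Let $T_j$ be the largest lifetime of a pair $(\sigma,S)$ with $\sigma$ in a marked cluster and $|S|\leq j$. Define $T_j^v$ in the same way, using the lifetimes of the pairs $(\sigma,S\cup\{v\})$. A maximum over the empty set equals $t_0$. Clearly $T_j^v\geq T_j$.

\begin{lemma}\label{Lem_delay}
If $\delta$ is sufficiently small, then for large $n$ we have $\pr[T_j^v-T_j>x]\leq Kx^{-4/3}$ for all $j\leq\delta n$, $v\in[n]$ and $x\geq1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{Prop_repair}]
If there is a marked cluster, then $T_{j+1}$ is attained by a pair with $|S|=j+1$, and $T_j^v\geq T_{j+1}$ for all $v\in S$. So in any case
\[
(j+1)(T_{j+1}-T_j)^{5/4}\leq\sum_v(T_j^v-T_j)^{5/4}.
\]
By Lemma~\ref{Lem_delay} and Jensen's inequality, $\Ex[T_{j+1}-T_j]\leq K(n/(j+1))^{4/5}$. Summing over $j$ gives $\Ex[T_{\lfloor\delta n\rfloor}-T_0]\leq K\delta^{1/5}n$. Hence
\[
\pr[T_0>t_0]\geq\pr[T_{\lfloor\delta n\rfloor}=t_1]-K\delta^{1/5}.
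\]
Suppose that $\cH_{t_0}$ is good and that $\cH_{t_1}$ has at least $nM$ clusters of energy at most $\delta n$. These lie in distinct clusters of $\cH_{t_0}$, so with probability at least $1-e^{-n}$ one of the latter is marked. Putting a vertex of each monochromatic edge into $S$ then shows that $T_{\lfloor\delta n\rfloor}=t_1$. On the other hand, $T_0>t_0$ requires a marked cluster of energy zero. Given $\cH_{t_0}$ with $N(\cH_{t_0})<M/n$, this has probability at most $1/n$. The proposition follows.
\end{proof}

\subsection{Deleting one vertex: proof of Lemma~\ref{Lem_delay}}
We may assume that $x\leq t_1$, so events of probability $e^{-\Omega(n)}$ are negligible. With probability $1-e^{-\Omega(n)}$, both $\cH_{t_0}$ and $\cH_{t_0}-v$ are good, and no set of at most $\delta n$ vertices meets more than $n/Q^2$ edges of $\cH_{t_0}$. The last property follows for small $\delta$ from the Poisson tail bound and a union bound. Call the intersection of these events $\cA$.

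Mark the clusters of $\cH_{t_0}-v$ independently with probability $1/M$ if this hypergraph is good. On $\cA$, the clusters of $\cH_{t_0}$ inject into those of $\cH_{t_0}-v$. So we may couple the two markings by pulling the marks back along this injection. A \emph{candidate} is a pair $(\sigma,S)$ with $\sigma$ in a marked cluster of $\cH_{t_0}-v$, $S\subseteq[n]\setminus\{v\}$ and $|S|\leq j$. Its lifetime refers to the process $\cH_t-v$. Let $\{v\}\cup A_a$, $a\in[D]$, be the edges of $\cH_{t_1}$ at $v$. Then $D\sim\Po(kc)$, and the $A_a$ are independent uniform $(k-1)$-sets, independent of the candidates and their lifetimes. For $J\subseteq[D]$, let $T(J)$ be the largest lifetime of a candidate that is harmed by no $A_a$ with $a\in J$. On $\cA$ we have
\begin{equation}\label{eqSandwich}
T_j^v\leq T(\emptyset),\qquad T_j\geq T(J)\quad\text{whenever }|J|>D-q.
\end{equation}
The first inequality follows by restriction. For the second, suppose that $T(J)>t_0$ is attained by $(\sigma,S)$. At most $q-1$ of the $A_a$ harm this pair. So we can color $v$ in such a way that no edge at $v$ harms the extended pair. All monochromatic edges of $\cH_{t_0}$ then meet $S$. Hence the extension is a near-coloring, it lies in a marked cluster, and the lifetime is unchanged.

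Start with $J=\emptyset$ and examine $a=1,\ldots,D$ in turn. Add $a$ to $J$ if $T(J\cup\{a\})\geq T(J)-x/D$, and \emph{reject} $a$ otherwise. If $\cA$ holds and there are fewer than $q$ rejections, then~\eqref{eqSandwich} gives $T_j^v-T_j\leq x$.

Fix $D$ and indices $a_1<\cdots<a_q$, and put $J_i=[a_i-1]\setminus\{a_1,\ldots,a_{i-1}\}$. If these indices are the first $q$ rejections, then
\begin{equation}\label{eqReject}
T(J_i\cup\{a_i\})<T(J_i)-x/D\qquad\text{for all }i\in[q].
\end{equation}
No $J_i$ contains any of $a_1,\ldots,a_q$. Condition on the process $\cH_t-v$, its marks, and all $A_a$ with $a\notin\{a_1,\ldots,a_q\}$. The $q$ events in~\eqref{eqReject} are then independent. Let $P_1,\ldots,P_q$ be their conditional probabilities.

Fix $i$. Call a candidate \emph{alive} at time $t\geq t_0$ if its lifetime exceeds $t$ and no $A_a$ with $a\in J_i$ harms it. Let $h_l(t)$ be the fraction of $l$-subsets of $[n]\setminus\{v\}$ that harm all candidates alive at time $t$. Discard the vertices that lie in the set $S$ of some alive candidate. Partition the others according to their colors under all alive candidates, and let $b_1n,b_2n,\ldots$ be the sizes of the classes. A set harms all alive candidates exactly if it lies inside one class. As $\sum_mb_m\leq1$, H\"older's inequality gives
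\begin{equation}\label{eqShort}
h_{k-1}(t)\leq K\sum_mb_m^{k-1}\leq K\Big(\sum_mb_m^k\Big)^{\frac{k-2}{k-1}}\leq K\big(h_k(t)+1/n\big)^{\frac{k-2}{k-1}}.
\end{equation}
Put $\tilde t=T(J_i)-x/D$. If $\tilde t<t_0$, then $P_i=0$. Otherwise $P_i\leq h_{k-1}(\tilde t)$.

The process $h_k$ is nondecreasing and adapted. Let $\eps>0$. From the first time at which $h_k\geq\eps$, edges that harm all alive candidates arrive at rate at least $\eps/2$. If $\tilde t\geq t_0$ and $h_k(\tilde t)\geq\eps$, then no such edge arrives during the $x/D$ units of time after this stopping time. Therefore
\[
\pr[\tilde t\geq t_0,\ h_k(\tilde t)\geq\eps\mid D]\leq\exp(-\eps x/(2D)).
\]
Let $\vartheta=q(k-2)/(k-1)$. As $(q,k)\neq(2,3)$, we have $\vartheta\geq4/3$. Since $1/n\leq c/x$, the last estimate and~\eqref{eqShort} give $\Ex[P_i^q\mid D]\leq K(D/x)^\vartheta$. By H\"older's inequality, the same bound holds for $\Ex[P_1\cdots P_q\mid D]$. Summing over the at most $D^q$ choices of indices and averaging over $D$, we obtain
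\[
\pr[T_j^v-T_j>x]\leq K\,\Ex[D^{q+\vartheta}]\,x^{-\vartheta}+e^{-\Omega(n)}\leq Kx^{-4/3}.
\]
This proves Lemma~\ref{Lem_delay}.\qed

\end{document}
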